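# Recombining price systems for binomial markets with transaction costs: sharp limits for pricing and for expected utility

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a binomial market with proportional transaction costs, Chiang, Shiu and Sheu compute prices and optimal utilities from a control problem that has a shadow price as an extra state variable. We determine what is lost if the shadow price must be a function of time and the current stock price. Let $\kappa<1/2$ be the ratio of the half spread to the step size. For continuous payoffs of the terminal price with polynomial growth, Kusuoka's limiting variance interval $\sigma^2[1-2\kappa,1+2\kappa]$ shrinks to exactly $\sigma^2[1-4\kappa^2,1+2\kappa^2]$. For power utility with exponent in $(0,1)$ and frictionless stock proportion in $(0,1)$, the costs reduce the logarithm of the value by order $T$. The restricted price systems detect only $KT^{1/3}+O(\log T)$ of this loss, with $K$ explicit.

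## 1. Introduction

Under transaction costs, prices and optimal utilities have dual formulas in terms of price systems [8, 10]. A price system amounts to a shadow price $A_k$ between the bid and ask prices, together with a martingale measure for it. In [5], the price systems of a binomial market are generated by a controlled dynamics. This leads to value functions of two variables, the stock price $S$ and the shadow price $A$.

We ask how much of this method survives if the variable $A$ is removed. We call a price system *recombining* if $A_k$ is a function of $(k,S_k)$. It is then an ordinary frictionless binomial lattice lying inside the spread. We obtain sharp answers for both problems studied in [5].

For pricing, take $n$ steps of logarithmic size $\sigma/\sqrt n$ and a logarithmic half spread $\kappa\sigma/\sqrt n$, with $0<\kappa<1/2$. By [10], superhedging prices converge to uncertain volatility prices with variance between

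$$\sigma^2(1-2\kappa)\quad\text{and}\quad\sigma^2(1+2\kappa).\tag{1.1}$$

These variances go back to [4]. For continuous payoffs of the terminal price with polynomial growth, we prove that recombining price systems give a limit of the same form, with variance between

$$\sigma^2(1-4\kappa^2)\quad\text{and}\quad\sigma^2(1+2\kappa^2).\tag{1.2}$$

The first order effect of the costs disappears, and the remaining interval is not symmetric. The case $\kappa\ge1/2$ is not treated.

For the utility $x^\gamma/\gamma$, $0<\gamma<1$, fix the market and let the horizon $T$ grow. Let $g$ be the frictionless growth rate of the value and $\theta$ the frictionless stock proportion. If $0<\theta<1$, the logarithm of the best recombining upper bound for the value is

$$gT-KT^{1/3}+O(\log T),\tag{1.3}$$

although the true growth rate is less than $g$. This holds for every positive spread. We also show that recombining price systems give a rate below $g$ exactly when $\theta\notin[0,1]$.

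Dependence on the path is a familiar feature of known constructions. The shadow prices in [3, 7] involve running extrema. The price systems in [10], and in its extensions [2, 6], involve the last move of the stock, a device also used in [1]. We know of no earlier result that quantifies what can be reached without such dependence. Our proof of (1.2) rests on an exact energy identity for recombining trees. The passage from convergence of energies to arithmetic and harmonic mean bounds is borrowed from homogenization theory [11].

Section 2 fixes the notation. Sections 3 and 4 prove (1.2). Sections 5 and 6 treat expected utility and can be read independently of Sections 3 and 4.

## 2. Binomial market and price systems

The bond price is $1$. The stock price is $S_k=S_0a_1\cdots a_k$, $0\le k\le T$, and it generates the filtration $\{\mathcal F_k\}$. Under $P$ the moves $a_k$ are independent and equal $u$ or $d$ with probabilities $p$ and $1-p$, where $0<d<1<u$ and $0<p<1$. Let $N_k$ count the up moves until time $k$. The bid and ask prices are $(1-\lambda_1)S_k$ and $(1+\lambda_0)S_k$, with $\lambda_0>0$ and $0<\lambda_1<1$.

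**Definition.** A *price system* is a probability $Q\sim P$ together with a $Q$-martingale $A$ such that
$$(1-\lambda_1)S_k\le A_k\le(1+\lambda_0)S_k,\qquad 0\le k\le T.$$
It is *recombining* if $A_k$ is a function of $(k,N_k)$.

Write $\rho_k$ for the density of $Q$ on $\mathcal F_k$. The pair $(\rho^0,\rho^1)$ of [5] is $(\rho,\rho A)$. Superscripts $u,d$ denote the two possible next values of a process. If $A^d<A_k<A^u$, the conditional $Q$-probability of an up move is

$$\frac{A_k-A^d}{A^u-A^d}.\tag{2.1}$$

We parametrize the shadow price by

$$A_k=\sqrt{(1+\lambda_0)(1-\lambda_1)}\;S_ke^{\xi_k},\qquad|\xi_k|\le\frac L2,\qquad L=\log\frac{1+\lambda_0}{1-\lambda_1}.\tag{2.2}$$

**Pricing.** A claim $Y$ delivers $Y^0(S_T)$ bonds and $Y^1(S_T)$ shares. By [10], its superhedging price is
$$\pi^*(Y)=\sup E_Q[Y^0(S_T)+A_TY^1(S_T)],$$
where the supremum runs over all price systems. Let $\pi^{\rm rec}(Y)$ be the supremum over the recombining ones.

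**Expected utility.** Let $0<\gamma<1$, $\mu=\gamma/(\gamma-1)$ and
$$\Lambda(Q)=(1-\gamma)\log E[\rho_T^{\,\mu}].$$
By [5, Theorem 2 and Section 7], every price system gives the upper bound $\gamma^{-1}x_0^\gamma e^{\Lambda(Q)}$ for the optimal expected utility from initial cash $x_0$. Let $\Lambda_T$ be the infimum of $\Lambda(Q)$ over all price systems, and $\Lambda_T^{\rm rec}$ the infimum over the recombining ones.

## 3. Recombining price systems and local variance

In this section and the next,

$$T=n,\qquad u=1/d=e^h,\qquad h=\sigma/\sqrt n,\qquad L=2\kappa h,\tag{3.1}$$

where $\sigma>0$ and $0<\kappa<1/2$ are fixed. Error terms are uniform over nodes and price systems.

Write $\xi_k=hz_k$, so that $|z_k|\le\kappa$. At a node with value $z$, put
$$\alpha=1+z^u-z,\qquad\beta=1+z-z^d.$$
Both lie in $[1-2\kappa,1+2\kappa]$, and $A^u=Ae^{h\alpha}$, $A^d=Ae^{-h\beta}$. Hence every adapted $z$ with $|z|\le\kappa$ defines a price system. Its up probability is $\beta/(\alpha+\beta)+O(h)$, and its conditional variance is

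$$(A^u-A)(A-A^d)=h^2A^2\alpha\beta\,(1+O(h)).\tag{3.2}$$

For real $m$ we have $E_Q[(A_{k+1}/A_k)^m|\mathcal F_k]\le1+C_mh^2$. It follows that

$$\sup_{n,k}E_Q[A_k^m]\le C'_m,\qquad E_Q[(A_l-A_k)^2]\le C|l-k|/n.\tag{3.3}$$

**Lemma 1.** *At every node,*

$$\frac1\alpha+\frac1\beta\le\frac{2-(z^u-z^d)}{1-4\kappa^2},\tag{3.4}$$

$$\alpha\beta(\alpha+\beta)\le2(1+2\kappa^2)+3(z^u-z^d)+(1+\kappa)\big((z^u)^2+(z^d)^2-2z^2\big).\tag{3.5}$$

*Proof.* We have $\alpha(2-\alpha)\ge1-4\kappa^2$, and likewise for $\beta$. This gives (3.4).

Put $e=(z^u-z^d)/2$ and $m=(z^u+z^d)/2$. Then
$$\alpha\beta(\alpha+\beta)=2(1+e)\big((1+e)^2-(m-z)^2\big),$$
and (3.5) is equivalent to
$$2e^2+(\kappa-e)(z^2-e^2)+2(1+e)mz-(2+e+\kappa)m^2\le2\kappa^2.$$
Let $t=\kappa-|e|$, so that $|m|\le t$ and $|z|\le|e|+t$. The last two terms on the left add up to at most
$$2(1+e)|e||m|+\big(2(1+e)t|m|-2m^2\big)\le2(1+e)|e|t+\tfrac12(1+e)^2t^2\le(1+e)(\kappa^2-e^2).$$
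So the left side is at most $2e^2+(1+\kappa)(\kappa^2-e^2)\le2\kappa^2$. □

The nonconstant terms on the right of (3.4) and (3.5) telescope when all nodes have equal weight. Prices, however, weight the nodes by $Q$. The next theorem connects the two kinds of average.

Take a recombining price system. For a node $\nu=(k,j)$, $0\le j\le k<n$, define
$$w_\nu=Q(N_k=j),\qquad V_\nu=(A^u-A)(A-A^d),$$
$$I_\nu=[A^d,A^u),\qquad C_\nu=[\tfrac kn,\tfrac{k+1}n)\times I_\nu.$$
Because the system recombines, the intervals $I_{(k,0)},\dots,I_{(k,k)}$ are adjacent and disjoint.

On $\mathcal O=(0,1)\times(0,\infty)$, with coordinates $(t,x)$, define
$$r_n=w_\nu/|I_\nu|,\qquad b_n=nV_\nu\qquad\text{on }C_\nu.$$
Outside the cells put $r_n=0$ and $b_n=\sigma^2x^2$. Let $J_n=b_nr_n$. By (3.2), $b_n/x^2$ lies between two positive constants.

**Theorem 2.** *Assume (3.1), and choose a recombining price system for each $n$. Every subsequence has a further subsequence along which $r_n$ and $J_n$ converge weakly in $L^2_{\rm loc}(\mathcal O)$ to limits $r$ and $J$ with*
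$$(1-4\kappa^2)\sigma^2x^2r\le J\le(1+2\kappa^2)\sigma^2x^2r\quad\text{a.e.}$$

*Proof. Step 1: an energy identity.* Let $\Phi_k(x)=Q(A_k\le x)$ and $\delta_k=\Phi_{k+1}-\Phi_k$. Let $q_\nu$ be the probability (2.1) at $\nu=(k,j)$. On $I_\nu$, the function $\Phi_{k+1}$ is the constant $Q(N_k<j)+w_\nu(1-q_\nu)$. Thus
$$\delta_k=w_\nu(1-q_\nu)\ \text{ on }[A^d,A),\qquad\delta_k=-w_\nu q_\nu\ \text{ on }[A,A^u),$$
and $\delta_k=0$ outside $\bigcup_jI_{(k,j)}$. Direct integration gives

$$\begin{gathered}\int_{I_\nu}\delta_k\,dx=0,\qquad\int_{I_\nu}(x-A)\delta_k\,dx=-\frac{w_\nu V_\nu}2=-\frac12\iint_{C_\nu}J_n,\\ \int_{I_\nu}\delta_k^2\,dx=\frac{w_\nu^2V_\nu}{|I_\nu|}=\iint_{C_\nu}J_nr_n.\end{gathered}\tag{3.6}$$

The increment of $\Phi_k(1-\Phi_k)$ is $(1-2\Phi_{k+1})\delta_k+\delta_k^2$. Integrating and summing over $k$, we obtain

$$\iint_{\mathcal O}J_nr_n=\int_0^\infty\Phi_n(1-\Phi_n)\,dx\le E_Q[A_n]=A_0.\tag{3.7}$$

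So $r_n$ and $J_n$ are bounded in $L^2_{\rm loc}$. Pass to a subsequence along which they converge weakly to $r$ and $J$. We may also assume that $b_n$ and $1/b_n$ converge weakly-$*$ in $L^\infty_{\rm loc}$. Call their limits $\overline b$ and $1/\underline b$.

*Step 2: convergence of the energy.* Put $F_n(t,x)=\Phi_{[nt]+1}(x)$. By (3.3) and a diagonal argument, we may assume that the law of $A_{[nt]+1}$ converges for every $t$. Then $F_n$ converges boundedly and a.e. to a function $F$.

Let $\varphi\in C_c^\infty(\mathcal O)$. We claim that

$$\begin{aligned}-\iint\varphi_xF_n&=\iint\varphi r_n+o(1),\\ -\iint\varphi_tF_n&=-\frac12\iint\varphi_xJ_n+o(1),\\ -\iint\varphi_tF_n^2&=-\iint\varphi_xF_nJ_n-\iint\varphi J_nr_n+o(1).\end{aligned}\tag{3.8}$$

The first line holds because $A_{k+1}$ is an endpoint of $I_{(k,N_k)}$. By summation by parts, the other two left sides equal
$$\sum_k\int\varphi(\tfrac kn,x)\,\delta_k\,dx\qquad\text{and}\qquad\sum_k\int\varphi(\tfrac kn,x)\,(2\Phi_{k+1}\delta_k-\delta_k^2)\,dx.$$
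Expand $\varphi$ about $A$ on each $I_\nu$ and use (3.6). The terms linear in $\delta_k$ have total error $O(nh^3)=O(h)$. The terms in $\delta_k^2$ have total error $O(h)$ by (3.7). This proves (3.8).

The first two lines give $F_x=r$ and $F_t=J_x/2$ in distributions. For the mollified functions we therefore have $(F^2)_t=(FJ)_x-Jr$. This identity survives the removal of the mollifier, since $F$ is bounded and $r,J\in L^2_{\rm loc}$. Compare it with the third line of (3.8), in which $F_n$ converges strongly in $L^2_{\rm loc}$. We get

$$J_nr_n\to Jr\quad\text{in distributions.}\tag{3.9}$$

*Step 3: comparison with the two means.* For a constant $c$, the functions $b_n(r_n-c)^2$ and $(J_n-c)^2/b_n$ are nonnegative. By (3.9),
$$Jr-2cJ+c^2\overline b\ge0,\qquad Jr-2cr+c^2/\underline b\ge0\quad\text{a.e.}$$
Outside one null set these hold for all rational $c$, and hence for all real $c$. Take $c=r$ in the first inequality and $c=J$ in the second. Since $J$ lies between positive constant multiples of $x^2r$, we obtain

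$$\underline b\,r\le J\le\overline b\,r.\tag{3.10}$$

*Step 4: bounds for the means.* Let $\varphi\ge0$ be a test function. Put $\varphi_\nu=\varphi(k/n,S_\nu)$, where $S_\nu$ is the stock price at $\nu$. For large $n$ the cells cover a neighborhood of the support of $\varphi$, and $O(n/h)$ of them meet this support. Since $\int_{I_\nu}dx/x=h(\alpha+\beta)$,
$$\iint\varphi\,\frac{b_n}{\sigma^2x^2}\,\frac{dt\,dx}x=\frac hn\sum_\nu\varphi_\nu\,\alpha\beta(\alpha+\beta)+o(1),$$
$$\iint\varphi\,\frac{\sigma^2x^2}{b_n}\,\frac{dt\,dx}x=\frac hn\sum_\nu\varphi_\nu\Big(\frac1\alpha+\frac1\beta\Big)+o(1).$$
Apply Lemma 1. Its nonconstant terms are combinations of differences of $z$ or $z^2$ along edges of the lattice. Along an edge $\varphi_\nu$ changes by $O(h)$, so these terms contribute $O(h)$ after summation by parts. Also $\frac{2h}n\sum_\nu\varphi_\nu\to\iint\varphi\,dt\,dx/x$. Hence
$$\overline b\le(1+2\kappa^2)\sigma^2x^2,\qquad\underline b\ge(1-4\kappa^2)\sigma^2x^2.$$
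The theorem now follows from (3.10). □

## 4. Recombining price systems: pricing derivatives

For $0<v_-\le v_+$, define
$$G(f;v_-,v_+)=\sup_vE\,f\Big(S_0\exp\Big\{\int_0^1\sigma\sqrt{v_t}\,dZ_t-\frac12\int_0^1\sigma^2v_t\,dt\Big\}\Big).$$
Here $Z$ is a Brownian motion, and $v$ ranges over progressively measurable processes with values in $[v_-,v_+]$.

We use the classical solvability of uniformly parabolic Bellman equations [9, Section 6.4], in the variable $\log x$. For $f\in C_c^\infty(0,\infty)$, the equation

$$W_t+\frac{\sigma^2}2\big(v_+\Gamma^+-v_-\Gamma^-\big)=0,\qquad\Gamma=x^2W_{xx},\qquad W(1,\cdot)=f,\tag{4.1}$$

has a solution for which $W,W_t,xW_x,\Gamma$ are bounded and uniformly continuous in $(t,\log x)\in[0,1]\times\mathbb R$. Itô's formula gives $W(0,S_0)=G(f;v_-,v_+)$.

**Theorem 3.** *Assume (3.1) with $0<\kappa<1/2$. Let $Y^0,Y^1$ be fixed functions with $|Y^0(x)|+|Y^1(x)|\le C(x^m+x^{-m})$ for some $C,m>0$. Assume $f(x)=Y^0(x)+xY^1(x)$ is continuous. Then*
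$$\lim_{n\to\infty}\pi^{\rm rec}(Y)=G(f;\,1-4\kappa^2,\,1+2\kappa^2).$$

*Proof.* Put $v_-=1-4\kappa^2$ and $v_+=1+2\kappa^2$. Since $A_n/S_n=1+O(h)$, (3.3) shows that $\pi^{\rm rec}(Y)=\sup E_Q[f(S_n)]+O(h)$.

We can approximate $f$ by a function in $C_c^\infty(0,\infty)$ with error at most $\varepsilon(x^{m+2}+x^{-m-2})$. This changes both sides of the assertion by $O(\varepsilon)$, uniformly in $n$. So we assume $f\in C_c^\infty(0,\infty)$, and we replace $f(S_n)$ by $f(A_n)$.

Write $\Gamma_k=\Gamma(k/n,S_k)$. For every price system, Taylor's formula, (3.2) and (4.1) give

$$E_Q[f(A_n)]-W(0,S_0)=\frac{\sigma^2}{2n}\sum_{k<n}E_Q\big[\Gamma_k^+(\alpha_k\beta_k-v_+)+\Gamma_k^-(v_--\alpha_k\beta_k)\big]+o(1).\tag{4.2}$$

For a recombining system, the right side equals
$$\frac12\iint_{\mathcal O}\Big[\Gamma^+\Big(\frac{J_n}{x^2}-v_+\sigma^2r_n\Big)+\Gamma^-\Big(v_-\sigma^2r_n-\frac{J_n}{x^2}\Big)\Big]+o(1).$$
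The integrand is bounded in absolute value by $Cr_n$. Each $r_n(t,\cdot)$ is a probability density, so the measures $r_n\,dt\,dx$ are tight on $\mathcal O$ by (3.3). Theorem 2, applied on compact sets, therefore gives $\limsup\pi^{\rm rec}(Y)\le W(0,S_0)$.

For the opposite inequality, take the recombining system
$$z_k=\begin{cases}\kappa(-1)^{N_k},&\Gamma_k>0,\\ \kappa(-1)^k,&\Gamma_k\le0.\end{cases}$$
There are three cases.

(i) A node and both successors use the second rule. Then $z^u=z^d=-z$, so $\alpha\beta=v_-$.

(ii) A node and both successors use the first rule. Then $z^u=-z$ and $z^d=z$, so $\alpha=1-2z$ and $\beta=1$. The conditional mean of $z_{k+1}-z_k$ is $-z/(1-z)+O(h)$. Since $z^2=\kappa^2$,
$$\alpha\beta-v_+=2(1-\kappa^2)\,E_Q[z_{k+1}-z_k|\mathcal F_k]+O(h).$$

(iii) Both rules occur among the three nodes. Then $\Gamma_k=o(1)$ by uniform continuity.

Thus the right side of (4.2) is
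$$\frac{\sigma^2(1-\kappa^2)}n\sum_{k<n}E_Q[\Gamma_k^+(z_{k+1}-z_k)]+o(1).$$
This tends to $0$ by summation by parts, because $\Gamma_{k+1}^+-\Gamma_k^+=o(1)$ uniformly. □

**Remark.** Formula (4.2) also recovers Kusuoka's interval (1.1) under the present conventions. Let $\epsilon_{k+1}=\pm1$ be the direction of the next move. For any price system,
$$\alpha_k\beta_k=1+E_Q[\,2\epsilon_{k+1}z_{k+1}+z_{k+1}^2-z_k^2\,|\mathcal F_k]+O(h).$$
Use (4.1) and (4.2) with $v_\pm=1\pm2\kappa$. The squares disappear on summing by parts, and the choice $z_{k+1}=\kappa\epsilon_{k+1}\operatorname{sgn}\Gamma_k$ is asymptotically optimal. So remembering one move closes the whole gap between (1.2) and (1.1).

For convex $f$, the supremum defining $G$ is attained at $v\equiv v_+$. For concave $f$, it is attained at $v\equiv v_-$. Applying Theorem 3 to $Y$ and $-Y$ gives the following.

**Corollary 4.** *Assume (3.1) with $0<\kappa<1/2$. The supremum and infimum of the value of a European call or put over recombining price systems converge to its Black–Scholes prices with volatilities $\sigma\sqrt{1+2\kappa^2}$ and $\sigma\sqrt{1-4\kappa^2}$, respectively.*

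## 5. Price systems and bounds for expected utility

From now on $u,d,p,\gamma,\lambda_0,\lambda_1$ are fixed. Constants may depend on them, but not on $T$ or the price system. Define
$$q=\frac{1-d}{u-d},\qquad\chi=q(u-1)=(1-q)(1-d),$$
$$g=(1-\gamma)\log\big(p^{1-\mu}q^\mu+(1-p)^{1-\mu}(1-q)^\mu\big),$$
$$\tilde p=p^{1-\mu}q^\mu e^{-g/(1-\gamma)},\qquad\theta=\frac{\tilde p-q}\chi,\qquad s=\frac{\tilde p(1-\tilde p)}{1-\gamma}.$$
The price system $A=S$ has $\Lambda(Q)=gT$. The number $\theta$ is the optimal stock proportion without costs, and $e^g=E[(1-\theta+\theta a_1)^\gamma]$.

For pairs $y=(y^u,y^d)$ and $w=(w^u,w^d)$, with $y$ small, put
$$\tilde Ey=\tilde py^u+(1-\tilde p)y^d,\qquad q(y)=\frac{1-de^{y^d}}{ue^{y^u}-de^{y^d}},$$
$$H(y,w)=(1-\gamma)\log\Big\{\tilde p\Big(\frac{q(y)}q\Big)^\mu e^{w^u/(1-\gamma)}+(1-\tilde p)\Big(\frac{1-q(y)}{1-q}\Big)^\mu e^{w^d/(1-\gamma)}\Big\}.$$
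Since $qu=\tilde p+\chi(1-\theta)$, the linear part of $H$ at the origin is

$$\begin{aligned}H_1(y,w)&=\tilde Ew+\gamma\theta\big(qu\,y^u+(1-qu)y^d\big)\\ &=\tilde Ew+\gamma\theta\,\tilde Ey+\gamma\chi\theta(1-\theta)(y^u-y^d).\end{aligned}\tag{5.1}$$

Adding a constant to both entries of $w$ adds the same constant to $H$. Hence, for small $y$ and bounded $w^u-w^d$,

$$H(y,w)=H_1(y,w)+\frac s2(w^u-w^d)^2+O\big(|y|^2+|y||w^u-w^d|+|w^u-w^d|^3\big).\tag{5.2}$$

**Lemma 5.** *Let $\xi,\psi$ be adapted, with $|\xi_k|\le L/2$. At a node, let $y$ and $w$ be the pairs of next increments of $\xi$ and $\psi$. Suppose that at every node of time $k<T$,*
$$de^{y^d}<1<ue^{y^u},\qquad H(y,w)\le\eta_k,$$
*where the $\eta_k$ are constants. Then (2.1) and (2.2) define a price system with*
$$\Lambda(Q)\le gT+\sum_{k<T}\eta_k+\psi_0-\min\psi_T.$$

*Proof.* The up probability is $q(y)$. So $M_k=\rho_k^\mu e^{\psi_k/(1-\gamma)}$ satisfies
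$$E[M_{k+1}|\mathcal F_k]=M_k\,e^{(g+H(y,w))/(1-\gamma)}.$$
Iterating gives the bound. □

In the other direction, let $\theta_1,\dots,\theta_T\in[0,1]$ be constants and put
$$X=\prod_{k=1}^T\big(1-\theta_k+\theta_kA_k/A_{k-1}\big).$$
Then $E[\rho_TX]=1$, and Hölder's inequality gives

$$\Lambda(Q)\ge\log E[X^\gamma].\tag{5.3}$$

## 6. Recombining price systems: expected utility for long horizons

**Theorem 6.** *Assume $0<\gamma<1$ and $0<\theta<1$. Put*
$$B=\gamma\chi\theta(1-\theta)L,\qquad K=\Big(\frac{9\pi^2B^2}{32s}\Big)^{1/3}.$$
*Then, as $T\to\infty$,*
$$\Lambda_T^{\rm rec}=gT-KT^{1/3}+O(\log T).$$
*In contrast, $\Lambda_T\le(g-c)T+O(1)$ for some $c>0$.*

*Proof.* For the last assertion, take $\xi_0=0$, $\xi_k=-\varepsilon1_{\{a_k=u\}}$ and $\psi=-\gamma\theta\xi$. By (5.1) and (5.2), $H=-\gamma\chi\theta(1-\theta)\varepsilon+O(\varepsilon^2)$ at every node. Apply Lemma 5 with a small fixed $\varepsilon>0$.

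*Step 1: a cycloid.* Let $t_0\ge1$ be a large constant and put $t_k=t_0+k$. Define $R$ on $[0,t_T]$ by
$$R=R_*\sin^2\phi,\qquad t=\frac{2t_T}\pi(\phi-\sin\phi\cos\phi),\qquad0\le\phi\le\frac\pi2,$$
where $R_*^3=12sB\,t_T^2/\pi^2$. Then

$$\dot R^2=3sB\Big(\frac1R-\frac1{R_*}\Big),\qquad\ddot R=-\frac{3sB}{2R^2},\qquad\dot R(t_T)=0.\tag{6.1}$$

Uniformly in $T$ and $t_0$, we have $R(t)\asymp t^{2/3}$ and $0\le\dot R(t)\le Ct^{-1/3}$. Also $\int_0^{t_T}dt/R=2t_T/R_*$. With (6.1), this gives

$$\int_0^{t_T}\Big(\frac{\dot R^2}{6s}+\frac B{2R}\Big)dt=\int_0^{t_T}\frac{3B}{4R}\,dt=\frac{3Bt_T}{2R_*}=Kt_T^{1/3}.\tag{6.2}$$

The first integral will give the lower bound and the second the upper bound.

*Step 2: the lower bound.* Take any recombining system and write $\xi_k=f_k(N_k)$, with $|f_k|\le L/2$. Put $\delta_k=R(t_k)-R(t_{k-1})$. This sequence is nonincreasing and is $O(t_k^{-1/3})$.

For $\zeta\in[-1,1]$, let $P_\zeta$ make the moves independent with up probabilities $p_k=\tilde p+\zeta\delta_k$. Put $\theta_k=(p_k-q)/\chi$. For large $t_0$, all $p_k$ and $\theta_k$ lie in a fixed compact subinterval of $(0,1)$.

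Let $D(\cdot\|\cdot)$ be the relative entropy of two Bernoulli laws. By (5.3) and Jensen's inequality,

$$\Lambda(Q)\ge\gamma E_\zeta[\log X]-\sum_{k=1}^TD(p_k\|p).\tag{6.3}$$

The function $y\mapsto\log(1-\theta_k+\theta_ka_ke^y)$ is convex. So the logarithm of the $k$th factor of $X$ is at least
$$\log(1-\theta_k+\theta_ka_k)+\frac{\theta_ka_k}{1-\theta_k+\theta_ka_k}(\xi_k-\xi_{k-1}).$$
The two values of $1-\theta_k+\theta_ka_k$ are $p_k/q$ and $(1-p_k)/(1-q)$. Write $\nabla f(j)=f(j+1)-f(j)$. The $P_\zeta$-expectation of the last display is
$$D(p_k\|q)+\theta_kE_\zeta[\xi_k-\xi_{k-1}]+\chi\theta_k(1-\theta_k)E_\zeta[\nabla f_k(N_{k-1})].$$
The middle terms sum to $O(1)$, because $\theta_k$ is monotone in $k$ and $\xi$ is bounded. By the definition of $\tilde p$,
$$\gamma D(p_k\|q)-D(p_k\|p)=g-(1-\gamma)D(p_k\|\tilde p)=g-\frac{\zeta^2\delta_k^2}{2s}+O(1/k).$$
Averaging (6.3) uniformly over $\zeta$ therefore gives

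$$\Lambda(Q)\ge gT-\sum_{k=1}^T\frac{\delta_k^2}{6s}+\frac{\gamma\chi}2\sum_{k=1}^T\int_{-1}^1\theta_k(1-\theta_k)E_\zeta[\nabla f_k(N_{k-1})]\,d\zeta-O(\log T).\tag{6.4}$$

We now estimate the integrals. Consider a sum of $m$ independent Bernoulli variables with parameters in our compact interval. Its law is unimodal, with largest atom $O(m^{-1/2})$. So the first difference of this law has $\ell^1$ norm $O(m^{-1/2})$. Splitting the sum into two halves shows that the second difference has $\ell^1$ norm $O(1/m)$.

Let $N^{(i)}$ be $N_{k-1}$ with the $i$th move omitted. It follows that, for $i<k$,
$$E_\zeta[\nabla f_k(N_{k-1})]-E_\zeta[\nabla f_k(N^{(i)})]=p_iE_\zeta[\nabla^2f_k(N^{(i)})]=O(1/k).$$
Put $\bar f_k(\zeta)=E_\zeta[f_k(N_{k-1})]$. Then
$$\bar f_k'(\zeta)=\sum_{i<k}\delta_iE_\zeta[\nabla f_k(N^{(i)})]=\big(R(t_{k-1})-R(t_0)\big)\big(E_\zeta[\nabla f_k(N_{k-1})]+O(1/k)\big).$$
For $k$ larger than a constant $k_0$, the reciprocal of $R(t_{k-1})-R(t_0)$ is $1/R(t_k)+O(k^{-4/3})$. Moreover $|\bar f_k|\le L/2$ and $\theta_k=\theta+\zeta\delta_k/\chi$. Integration by parts gives
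$$\Big|\int_{-1}^1\theta_k(1-\theta_k)\bar f_k'(\zeta)\,d\zeta\Big|\le\theta(1-\theta)L+O(\delta_k).$$
So for $k>k_0$, the $k$th integral in (6.4) is at least $-\theta(1-\theta)L/R(t_k)-O(1/k)$. The terms with $k\le k_0$ contribute $O(1)$. Hence
$$\Lambda(Q)\ge gT-\sum_{k=1}^T\Big(\frac{\delta_k^2}{6s}+\frac B{2R(t_k)}\Big)-O(\log T).$$
By the Cauchy–Schwarz inequality and the monotonicity of $R$, the sum is at most the first integral in (6.2). This proves the lower bound.

*Step 3: the upper bound.* Define
$$m_1(x)=\frac{3x-x^3}4,\qquad m_2(x)=\frac{x^2}2\qquad\text{for }|x|\le1,$$
$$m_1(x)=\frac{\operatorname{sgn}x}2,\qquad m_2(x)=|x|-\frac12\qquad\text{for }|x|>1.$$
Consider the $C^1$ functions
$$\Xi(t,x)=-L\,m_1(x/R),\qquad\Psi(t,x)=\frac{R\dot R}s\,m_2(x/R).$$
They satisfy

$$\Psi_t+\frac s2\Psi_x^2+\frac BL\,\Xi_x\le-\frac{3B}{4R}.\tag{6.5}$$

Indeed, for $|x|\le R$ the left side is
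$$\frac{\ddot Rx^2}{2sR}-\frac{3B}{4R}\Big(1-\frac{x^2}{R^2}\Big),$$
and (6.1) gives equality. For $|x|>R$ it is $\ddot R(|x|-R/2)/s$, which is at most $\ddot RR/(2s)=-3B/(4R)$.

Put $x_k=N_k-\tilde pk$, $\xi_k=\Xi(t_k,x_k)$ and $\psi_k=\Psi(t_k,x_k)$. Then $|\xi_k|\le L/2$ and $\psi_0=\psi_T=0$. Uniformly in $x$,
$$\Xi_t=O(t^{-1}),\qquad\Xi_x=O(t^{-2/3}),\qquad\Psi_x=O(t^{-1/3}).$$
On $[t_k,t_{k+1}]\times\mathbb R$, both $\Xi_x$ and $\Psi_x$ are Lipschitz with constant $O(1/t_k)$.

At a given node, choose $\tau\in[t_k,t_{k+1}]$ with $\Psi(t_{k+1},x_k)-\Psi(t_k,x_k)=\Psi_t(\tau,x_k)$. The next increments of $x_k$ are $1-\tilde p$ and $-\tilde p$, whose $\tilde E$-mean is zero. In the notation of Lemma 5, we get $|y|=O(t_k^{-2/3})$ and, up to errors $O(1/t_k)$,
$$\tilde Ey=0,\quad y^u-y^d=\Xi_x(\tau,x_k),\quad\tilde Ew=\Psi_t(\tau,x_k),\quad w^u-w^d=\Psi_x(\tau,x_k).$$
For large $t_0$, therefore, $\xi$ defines a recombining price system. By (5.2) and (6.5),
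$$H(y,w)\le-\frac{3B}{4R(t_{k+1})}+O(1/t_k).$$
Finally, $\sum_{k<T}1/R(t_{k+1})\ge\int_0^{t_T}dt/R-O(1)$. Lemma 5 and (6.2) give the upper bound. □

The convexity used in Step 2 fails when the frictionless investor borrows or sells short. The conclusion then fails as well.

**Theorem 7.** *Assume $0<\gamma<1$. If $\theta\in[0,1]$, then $\Lambda_T^{\rm rec}/T\to g$. If $\theta\notin[0,1]$, then $\limsup_{T\to\infty}\Lambda_T^{\rm rec}/T<g$.*

*Proof.* The case $0<\theta<1$ follows from Theorem 6. If $\theta\in\{0,1\}$, then (5.3) with $\theta_k=\theta$ gives $\Lambda_T^{\rm rec}\ge gT-\gamma L$, while $A=S$ gives $\Lambda_T^{\rm rec}\le gT$.

Let $\theta\notin[0,1]$, and let $H_2$ be the quadratic part of $H$ at the origin. We first find a pair $\ell$ with $\ell^u-\ell^d=1$ and a real number $b$ such that

$$\tilde E\ell\ne0,\qquad H_1(\ell,b\ell)=0,\qquad H_2(\ell,b\ell)<0.\tag{6.6}$$

Assume $\theta<0$, that is, $\tilde p<q$. Take $\ell=(1-qu,-qu)$ and $b=0$, so that $\tilde E\ell=\tilde p-qu\neq0$. The equation
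$$q(y)ue^{y^u}+(1-q(y))de^{y^d}=1$$
gives $q(\varepsilon\ell)=q-c\varepsilon^2+O(\varepsilon^3)$ with $c>0$. The quantity $H(y,0)$ is a function of $q(y)$, and its derivative at $q$ is positive because $\tilde p<q$. This proves (6.6).

Assume $\theta>1$, that is, $\tilde p>qu$. Take $\ell=(1-q,-q)$ and $b=-\gamma$, so that $\tilde E\ell=\tilde p-q\neq0$. Put $\hat q(y)=q(y)ue^{y^u}$. The equation
$$\hat q(y)e^{-y^u}/u+(1-\hat q(y))e^{-y^d}/d=1$$
gives $\hat q(\varepsilon\ell)=qu+c\varepsilon^2+O(\varepsilon^3)$ with $c>0$. Also
$$H(y,-\gamma y)=(1-\gamma)\log\Big\{\tilde p\Big(\frac{\hat q(y)}{qu}\Big)^\mu+(1-\tilde p)\Big(\frac{1-\hat q(y)}{1-qu}\Big)^\mu\Big\}.$$
Its derivative in $\hat q$ at $qu$ is negative because $\tilde p>qu$. Again (6.6) holds.

In both cases $x_k=N_k+k\ell^d$ has increments $\ell$. For small $\omega>0$, put
$$e_\omega=(e^{i\omega\ell^u}-1,\ e^{i\omega\ell^d}-1)=i\omega\ell+O(\omega^2).$$
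Then $\tilde Ee_\omega$ and $\tilde Ee_{2\omega}$ are nonzero. Extend $H_1$ complex linearly. By (6.6), there is $b_\omega=b+O(\omega)$ such that $H_1$ vanishes at $v=(e_\omega,b_\omega e_\omega)$. Take
$$\xi_k=\varepsilon\cos(\omega x_k),\qquad\psi_k=\varepsilon\operatorname{Re}(b_\omega e^{i\omega x_k})+\varepsilon^2\operatorname{Re}(b'e^{2i\omega x_k}),$$
with $b'\in\mathbb C$ to be chosen. Uniformly over the nodes,
$$H(y,w)=\varepsilon^2\Big[H_2\big(\operatorname{Re}(e^{i\omega x_k}v)\big)+\operatorname{Re}\big(b'e^{2i\omega x_k}\tilde Ee_{2\omega}\big)\Big]+O(\varepsilon^3).$$
The first term in the bracket is a harmonic of frequency $2\omega$ plus the constant
$$\tfrac12\big(H_2(\operatorname{Re}v)+H_2(\operatorname{Im}v)\big)=\tfrac12\omega^2H_2(\ell,b\ell)+O(\omega^3).$$
Fix $\omega$ so that this constant is negative. Choose $b'$ to cancel the harmonic, and then take $\varepsilon$ small. Now $|\xi_k|\le L/2$, and $H$ is bounded above by a negative constant. Since $\xi_k$ is a function of $(k,N_k)$ and $\psi$ is bounded, Lemma 5 gives the result. □
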